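# A halving law for DCA with successive DC decomposition in piecewise-linear fitting

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ho, Le Thi and Pham Dinh fit data by a DC function with an algorithm, DCA$^k$, that rebuilds its DC decomposition at every iterate. We ask how fast it is. For piecewise-linear least-squares fitting with exactly solved subproblems, the asymptotic answer does not depend on the data. From every starting point and under any tie-breaking, all but finitely many iterations exactly halve the difference between the residual vector and its limit. No boundedness, nondegeneracy or statistical assumption is needed. For arbitrary convex components, no iteration multiplies the residual norm by less than $(3-\sqrt2)/4$, and this constant is optimal. One extra affine function in the decomposition removes this speed limit. The resulting DCA reaches its limiting residual in finitely many iterations on piecewise-linear problems. On general problems it converges superlinearly near an isolated exact fit at which the residual grows linearly.

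*Keywords:* DC programming, DCA with successive DC decomposition, DC fitting, Piecewise-linear fitting, Rate of convergence

## 1. Introduction

Least-squares fitting of $m$ data points by a DC (difference of convex functions) model leads to the problem

$$\min\{F(\alpha):=\|p(\alpha)\|^2:\alpha\in\mathbb R^n\},\qquad p_i=p_{i1}-p_{i2},\quad i=1,\dots,m,\tag{1}$$

where $p_i$ is the $i$-th residual and the $p_{ij}$ are finite convex functions.

DCA [2] writes $F=G-H$ with $G,H$ convex, replaces $H$ by an affine minorant that is exact at the current point, and minimizes the result. Ho, Le Thi and Pham Dinh [1] construct $G$ and $H$ from affine minorants of the $p_{ij}$. Their standard DCA computes these minorants once, while DCA$^k$ recomputes them at every iterate. They prove descent and, for bounded sequences, criticality of limit points. In their experiments DCA$^k$ is several times faster than the standard scheme, but they give no rate.

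The rate theorems for DCA known to us concern a fixed decomposition. They depend on curvature, Łojasiewicz or error-bound constants of the instance [3, 4, 5]. Acceleration has been sought by adding line searches or secant corrections to the DCA step [6, 7]. We ask instead: *what is the speed of DCA$^k$, what determines it, and can the decomposition alone improve it?*

**Contributions:** Subproblems are solved exactly throughout, and DCA$^k$ uses the subgradient given by formula (17) of [1].

- Our main result (Theorem 3) concerns piecewise-linear fitting. Every run of DCA$^k$ satisfies
$$p(\alpha^k)=z+2^{-k}e,\qquad F(\alpha^k)=\|z\|^2+4^{-k}\|e\|^2\qquad\text{for all large }k,$$
for some vectors $z,e$. We also bound the number of exceptional iterations.
- For arbitrary convex components we find the best factor that an iteration can achieve (Theorem 1). Near a sharp exact fit, the factor tends to $1/2$ (Theorem 2).
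- We give a modified decomposition with which plain DCA converges superlinearly near a sharp exact fit (Theorem 2). It terminates finitely on piecewise-linear problems (Theorem 4).
- On five data points, the standard scheme of [1] can be arbitrarily slower than DCA$^k$ (Proposition 1).

Section 2 treats problem (1), and Section 3 its piecewise-linear case. Section 4 compares the two schemes of [1], and Section 5 concludes.

## 2. Successive DC decompositions for the general DC fitting problem

We write $t^\pm=\max\{\pm t,0\}$ and apply $(\cdot)^\pm$ and $|\cdot|$ to vectors componentwise. Put $\rho^k=p(\alpha^k)$ and $F_k=F(\alpha^k)$.

### 2.1. The subproblem of DCA$^k$

At iteration $k$, choose $\gamma_{ij}\in\partial p_{ij}(\alpha^k)$ and let $l_{ij}(\alpha)=p_{ij}(\alpha^k)+\langle\gamma_{ij},\alpha-\alpha^k\rangle$. Define

$$u_i=p_{i1}-l_{i1},\qquad v_i=p_{i2}-l_{i2},\qquad w=u+v,\qquad r_i=l_{i1}-l_{i2}.$$

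The functions $u_i,v_i$ are convex, nonnegative and zero at $\alpha^k$. The map $r$ is affine, $r(\alpha^k)=\rho^k$, and $p=r+u-v$.

For any convex $l_i\ge\max\{-l_{i1},-l_{i2}\}$, the functions $a_i=p_{i1}+l_i$ and $b_i=p_{i2}+l_i$ are convex and nonnegative. As in [1], this gives the DC decomposition

$$F=G-H,\qquad G=2\|a\|^2+2\|b\|^2,\qquad H=\|a+b\|^2.\tag{2}$$

DCA$^k$ takes $l_i=\max\{-l_{i1},-l_{i2}\}$, so that $a=u+r^+$ and $b=v+r^-$. Then $H\ge\|r\|^2\ge2\langle\rho^k,r\rangle-\|\rho^k\|^2$, with equality at $\alpha^k$. Hence $\beta^k=2\sum_i\rho^k_i(\gamma_{i1}-\gamma_{i2})$ belongs to $\partial H(\alpha^k)$. This is the subgradient (17) of [1]. With it, $\alpha^{k+1}$ minimizes the convex function

$$S=2\|a\|^2+2\|b\|^2-2\langle\rho^k,r\rangle+\|\rho^k\|^2.\tag{3}$$

Expanding the squares gives two other forms:

$$S=F+\|r-\rho^k\|^2+\|w\|^2+2\langle w,|r|\rangle,\tag{4}$$

$$S=\tfrac12F_k+2\|r-\tfrac12\rho^k\|^2+2\|u\|^2+2\|v\|^2+4\langle u,r^+\rangle+4\langle v,r^-\rangle.\tag{5}$$

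In particular $S\ge F$ and $S(\alpha^k)=F_k$. When $u=v=0$, formula (5) describes half a Gauss–Newton step.

**Theorem 1.** *One iteration of* DCA$^k$. *Suppose that $\alpha^{k+1}$ minimizes (3).*

*i) We have $\|\rho^{k+1}\|\ge\theta\|\rho^k\|$, where $\theta=(3-\sqrt2)/4\approx0.396$. There is an instance with a run in which $\|\rho^k\|=\theta^k$ for all $k$.*

*ii) If $p(\alpha^*)=0$ and $W=\|w(\alpha^*)\|$, then*

$$\|\rho^{k+1}-\tfrac12\rho^k\|^2\le W(\|\rho^k\|+2W).$$

*If $W=0$, then also $w(\alpha^{k+1})=0$.*

*Proof.* i) Write $\rho=\rho^k$ and $P=(\rho^+,\rho^-)$. Let $A=(a,b)$ and $r$ be evaluated at $\alpha^{k+1}$. At $(1-t)\alpha^{k+1}+t\alpha^k$, convexity and nonnegativity give $\|(a,b)\|\le\|(1-t)A+tP\|$. Optimality of $\alpha^{k+1}$ therefore yields, as $t\downarrow0$,

$$4\langle A,P-A\rangle-2\langle\rho,\rho-r\rangle\ge0.$$

Since $\langle\rho,r\rangle\le\langle P,A\rangle$ and $\|P\|=\|\rho\|$, this implies $\|A-\frac34P\|\le\frac14\|\rho\|$. The linear map $(a,b)\mapsto a-b$ has norm $\sqrt2$. It sends $A$ to $\rho^{k+1}$ and $P$ to $\rho$. Thus $\|\rho^{k+1}-\frac34\rho\|\le\frac{\sqrt2}4\|\rho\|$, and the bound follows. The instance is given in Appendix A.

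ii) As $p(\alpha^*)=0$, we have $|r(\alpha^*)|\le w(\alpha^*)$. At the midpoint of $\alpha^k$ and $\alpha^*$ we have $w\le\frac12w(\alpha^*)$ and $r-\frac12\rho^k=\frac12r(\alpha^*)$. By (5), the value of $S-\frac12F_k$ there is at most

$$\tfrac12W^2+\tfrac12W^2+W(\|\rho^k\|+W).$$

The same bound holds at $\alpha^{k+1}$. Both claims now follow from (5) and the inequality $(p_i-\frac12\rho_i^k)^2\le2(r_i-\frac12\rho_i^k)^2+2u_i^2+2v_i^2$. □

Thus, if $F_0>0$, DCA$^k$ never reaches an exact fit, and its residual never tends to zero superlinearly.

### 2.2. A DC decomposition with a floor

The half step comes from the curvature of $H$ in the variable $r$. To remove this curvature, choose numbers $R_i$ with

$$2|\rho_i^k|\le R_i\le2\|\rho^k\|,\tag{6}$$

and add a third affine function to the maximum:

$$l_i=\max\Big\{-l_{i1},\,-l_{i2},\,\tfrac12(R_i-l_{i1}-l_{i2})\Big\}.\tag{7}$$

Now $a_i+b_i=w_i+\max\{|r_i|,R_i\}\ge R_i$, with equality at $\alpha^k$. So $\alpha^k$ minimizes $H$, and $0\in\partial H(\alpha^k)$. DCA with this subgradient reads as follows.

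> **DCA with a floored successive DC decomposition (DCA$^k_R$)**
>
> **Initialization:** Choose $\alpha^0\in\mathbb R^n$ and set $k=0$.
>
> **repeat**
> 1. Choose $\gamma_{ij}\in\partial p_{ij}(\alpha^k)$ and $R$ satisfying (6). Form $l_i$ by (7).
> 2. Let $\alpha^{k+1}$ minimize $G=2\sum_i\{[p_{i1}+l_i]^2+[p_{i2}+l_i]^2\}$.
> 3. Increase $k$ by one.
>
> **until** a stopping test holds.

The convex majorant of $F$ that this scheme minimizes is

$$S_R=G-\|R\|^2=F+\sum_i\Big\{\big[w_i+\max\{|r_i|,R_i\}\big]^2-R_i^2\Big\},\tag{8}$$

and $S_R(\alpha^k)=F_k$. Its penalty $2R_iw_i$ resembles Levenberg–Marquardt damping proportional to the residual [8]. In our analysis, runs are never stopped.

Call $\alpha^*$ a *sharp exact fit* if $p(\alpha^*)=0$ and, for some $\mu,\bar t>0$,

$$\|p(\alpha)\|\ge\mu\|\alpha-\alpha^*\|\qquad\text{whenever }\|\alpha-\alpha^*\|\le\bar t.$$

Let $\omega(t)$ be the supremum of $\operatorname{dist}(\gamma,\partial p_{ij}(\alpha^*))$ over all $i,j$ and all $\gamma\in\partial p_{ij}(\alpha)$ with $\|\alpha-\alpha^*\|\le t$. For finite convex functions, $\omega(t)\to0$ as $t\to0$ [9, Corollary 24.5.1].

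**Theorem 2.** *Local convergence of* DCA$^k$ *and* DCA$^k_R$. *Let $\alpha^*$ be a sharp exact fit, and let $\alpha^0\ne\alpha^*$ be close enough to it. Then both schemes are well defined and converge to $\alpha^*$. Put $t_k=\|\alpha^k-\alpha^*\|$.*

*i) For* DCA$^k$, *$\rho^{k+1}=\frac12\rho^k+o(\|\rho^k\|)$.*

*ii) For* DCA$^k_R$, *$t_{k+1}\le C\omega(t_k)t_k$ for a constant $C$, so convergence is superlinear. It is quadratic if each $p_{ij}$ is a maximum of finitely many convex functions with locally Lipschitz gradients.*

*Proof.* Let $B$ be the open ball of radius $\bar t$ about $\alpha^*$. Suppose that $\alpha^k\in B$ and $\|\rho^k\|<\mu\bar t$. The set where the majorant is at most $F_k$ is closed and convex, contains $\alpha^k$, and misses the boundary of $B$. It is therefore a compact subset of $B$.

By induction, all subproblems are solvable and $t_k\le\|\rho^k\|/\mu\le\|\rho^0\|/\mu$. Also $\|\rho^k\|=O(t_k)$. All implied constants below are independent of $k$ and $\alpha^0$.

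Write $\omega=\omega(t_k)$. Each of $u_i,v_i$ has a subgradient of norm at most $\omega$ at $\alpha^*$. Hence

$$w_i(\alpha^*)\le w_i(\alpha)+2\omega\|\alpha-\alpha^*\|\quad\text{for all }\alpha,\qquad\text{and so}\quad w_i(\alpha^*)\le2\omega t_k.\tag{9}$$

i) Theorem 1 and (9) give $\|\rho^{k+1}-\frac12\rho^k\|=O(\sqrt\omega\,\|\rho^k\|)$. For $\alpha^0$ near $\alpha^*$ this forces $\rho^k\to0$. Then $\omega(t_k)\to0$, which proves the claim.

ii) Put $\chi_i=w_i+\max\{|r_i|,R_i\}$. From $G(\alpha^{k+1})\le G(\alpha^*)$ we obtain

$$\mu^2t_{k+1}^2\le F_{k+1}\le H(\alpha^*)-H(\alpha^{k+1})\le2\sum_i\chi_i(\alpha^*)\big[\chi_i(\alpha^*)-\chi_i(\alpha^{k+1})\big].$$

We bound each term from above.

- If $|r_i(\alpha^*)|\le R_i$, then $\chi_i(\alpha^*)=O(t_k)$. By (9), the bracket is at most $w_i(\alpha^*)-w_i(\alpha^{k+1})\le2\omega t_{k+1}$.
- Otherwise $\chi_i(\alpha^*)\le2w_i(\alpha^*)\le4\omega t_k$. The bracket is $O(t_{k+1})$, because $\chi_i$ is Lipschitz on $B$ uniformly in $k$.

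Thus $t_{k+1}^2=O(\omega t_kt_{k+1})$, which gives the estimate and convergence.

For a finite maximum, every function active near $\alpha^*$ is active at $\alpha^*$. Subgradients are convex combinations of the active gradients, so $\omega(t)=O(t)$. □

Unlike the semismooth Newton method [10], DCA$^k_R$ needs no rank condition on generalized Jacobians. Charisopoulos and Davis [11] also obtain superlinear convergence from sharpness and semismoothness, by a subgradient bundle method. Here it is obtained by an ordinary descent DCA, with one convex subproblem per iteration.

## 3. DCA$^k$ and DCA$^k_R$ for continuous piecewise-linear fitting

Local linear rates are known for other methods that fit max-affine [12] and difference-of-max-affine [13] models. They require a suitable initialization and assumptions on the covariate distribution. For arbitrary data, the closest work is that of Cui, Pang and Sen [14]. They compute directional stationary points by proximal majorization–minimization and use Kurdyka–Łojasiewicz theory for sequential convergence. Cui and Pang [15] show that there are only finitely many directional stationary values, and a similar finiteness is used below. None of these works concerns DCA$^k$ or gives an exact rate valid for all data.

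### 3.1. Problem formulation

Assume that every $p_{ij}$ is a maximum of finitely many affine functions, called its *pieces*. This covers the model of [1],

$$p_i(\alpha)=\max_{j\le K}\ell_j(x_i)-\max_{q\le M}\ell_{K+q}(x_i)-y_i,\tag{10}$$

where $\alpha$ lists the coefficients of the affine functions $\ell_1,\dots,\ell_{K+M}$. As in the algorithm DCA$^k$-PL of [1], each $l_{ij}$ is a piece active at $\alpha^k$. The subproblems of both schemes are then convex quadratic programs that are bounded below, so they have solutions. A *run* may use any active pieces and any optimal solutions.

A *pattern* $\sigma$ selects one piece of each $p_{ij}$. It determines functions $u^\sigma,v^\sigma,w^\sigma,r^\sigma$ as in Section 2.1, and the polyhedral *cell* $C_\sigma=\{w^\sigma=0\}$, on which $p=r^\sigma$. We consider only patterns with nonempty cells.

Let $z_\sigma$ be the point of least norm in the polyhedron $p(C_\sigma)$, and put $\Phi_\sigma=\|z_\sigma\|^2$. For $\alpha\in C_\sigma$, the projection inequality gives

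$$\langle z_\sigma,p(\alpha)-z_\sigma\rangle\ge0,\qquad\|p(\alpha)-z_\sigma\|^2\le F(\alpha)-\Phi_\sigma.\tag{11}$$

Let $\sigma_k$ be the pattern of iteration $k$, and let $\nu$ be the number of distinct patterns in the run. If ties in (10) go to the smallest index, a pattern is determined by the signs of $h=m\binom K2+m\binom M2$ linear forms on $\mathbb R^n$. In that case

$$\nu\le(2h+1)^n\le[m(K^2+M^2)]^n.\tag{12}$$

We shall use Hoffman's bound [16]. For every matrix $D$ there is a constant $\kappa$ such that $\operatorname{dist}(x,\{x':Dx'\le c\})\le\kappa\|(Dx-c)^+\|$ for all $x$ and $c$, whenever this set is nonempty.

### 3.2. The halving law for DCA$^k$

Iteration $k$ is a *halving step* if $\alpha^{k+1}\in C_{\sigma_k}$ and $\rho^{k+1}=\frac12(\rho^k+z_{\sigma_k})$.

**Theorem 3.** *Convergence of* DCA$^k$ *for piecewise-linear fitting. There is $\delta>0$, depending only on the pieces, such that every run has the following properties.*

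*i) All but at most $2\nu(2J+1)$ iterations are halving steps, where $J=\lceil\log_2\max\{1,F_0/\delta\}\rceil$.*

*ii) There are orthogonal vectors $z,e$ such that, for all large $k$,*

$$z_{\sigma_k}=z,\qquad\rho^k=z+2^{-k}e,\qquad F_k=\|z\|^2+4^{-k}\|e\|^2.$$

*iii) If $\alpha^{k+1}$ is always the optimal solution nearest to $\alpha^k$, then $\|\alpha^k-\alpha^*\|=O(2^{-k})$ for some $\alpha^*$. This point minimizes $F$ on a cell containing it. It is a local minimizer of $F$ if each $p_{ij}$ has only one active piece there.*

*For rational pieces, $\log(1/\delta)$ is bounded by a polynomial in their encoding length.*

By (12), for fixed $n$, rational data and smallest-index ties, only polynomially many iterations fail to be halving steps. The polynomial is in the encoding length and $\log(2+F_0)$.

The difficulty lies in kinks passing through the limit. The iterates could keep crossing them, and we assume no strict complementarity. The proof shows that the iterates eventually lie on a face exposed by a certain affine function, an idea related to that of Burke and Moré [17].

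*Proof.* **Step 1: descent.** The set $p(C_{\sigma_k})$ is convex, so it contains $\bar\rho=\frac12(\rho^k+z_{\sigma_k})$. At a point of the cell with this residual, (4) gives $S=\frac12(F_k+\Phi_{\sigma_k})$. Therefore

$$F_{k+1}-\Phi_{\sigma_k}\le\tfrac12(F_k-\Phi_{\sigma_k}).\tag{13}$$

Formula (4) also gives

$$\|r(\alpha^{k+1})-\rho^k\|^2+\|w(\alpha^{k+1})\|^2\le F_k-F_{k+1}.\tag{14}$$

**Step 2: choice of $\delta$.** For patterns $\sigma,\tau$, define

$$\Omega_{\sigma\tau}=\{(u^\sigma,v^\sigma,r^\sigma)(\alpha):\alpha\in C_\tau\}.$$

This is a polyhedron, since every $p_{ij}$ is affine on $C_\tau$. Put $\xi_\sigma=(0,0,z_\sigma)$ and

$$\lambda_\sigma(u,v,r)=2\langle z_\sigma,r+u-v-z_\sigma\rangle+2\langle|z_\sigma|,u+v\rangle.\tag{15}$$

Call $(\sigma,\tau)$ *linked* if $z_\sigma=z_\tau$ and $\xi_\sigma\in\Omega_{\sigma\tau}$. For a linked pair, both terms of (15) are nonnegative on $\Omega_{\sigma\tau}$, the first by (11) applied to $\tau$. The face $\Omega^0_{\sigma\tau}=\{\xi\in\Omega_{\sigma\tau}:\lambda_\sigma(\xi)=0\}$ contains $\xi_\sigma$. Hoffman's bound gives one constant $\kappa$, valid for all linked pairs, with

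$$\operatorname{dist}(\xi,\Omega^0_{\sigma\tau})\le\kappa\lambda_\sigma(\xi)\qquad\text{for }\xi\in\Omega_{\sigma\tau}.\tag{16}$$

Choose $\varepsilon>0$ and $\delta=\varepsilon^2$ so that:

- $26\kappa\varepsilon<1$;
- $4\varepsilon$ is less than every nonzero number among $\|z_\sigma-z_\tau\|$, $|z_{\sigma,i}|$ and $\operatorname{dist}(\xi_\sigma,\Omega_{\sigma\tau})$;
- $\delta$ is less than every nonzero $|\Phi_\sigma-\Phi_\tau|$.

For rational pieces, these numbers come from convex quadratic programs of polynomial size, which have rational solutions of polynomial size. The constant $\kappa$ is bounded through subdeterminants by applying Hoffman's bound in the variable $\alpha$ [18, Chapter 10]. This proves the last assertion of the theorem.

**Step 3: identification of the face.** Call $k$ *regular* if

$$F_k-\Phi_{\sigma_k}\le\delta\qquad\text{and}\qquad\Phi_{\sigma_{k+1}}\ge\Phi_{\sigma_k}.$$

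For such $k$, write $\sigma=\sigma_k$, $\tau=\sigma_{k+1}$ and $z=z_\sigma$. Let $\xi=(u,v,r)$ be the value of $(u^\sigma,v^\sigma,r^\sigma)$ at $\alpha^{k+1}$. We claim that

$$z_\tau=z,\qquad\langle z,\rho^{k+1}-z\rangle=0,\qquad\langle z,r-z\rangle=0.\tag{17}$$

We have $\Phi_\sigma\le\Phi_\tau\le F_{k+1}\le F_k\le\Phi_\sigma+\delta$. By (11) and (14), each of

$$\|\rho^k-z\|,\qquad\|r-\rho^k\|,\qquad\|u+v\|,\qquad\|\rho^{k+1}-z_\tau\|$$

is at most $\varepsilon$. Since $\rho^{k+1}=r+u-v$, we get $\|z-z_\tau\|\le4\varepsilon$ and $\|\xi-\xi_\sigma\|\le3\varepsilon$. As $\xi\in\Omega_{\sigma\tau}$, the choice of $\varepsilon$ shows that $(\sigma,\tau)$ is linked.

Regard (3) as a function of the triple $(u,v,r)$. Then $\xi$ minimizes it on $\Omega_{\sigma\tau}$. Let $\mathcal B$ be the closed ball of radius $3\varepsilon$ about $\xi_\sigma$. On $\mathcal B$, the coordinate $r_i$ has the sign of $z_i$ whenever $z_i\ne0$. Put $A=(u+r^+,v+r^-)$ and $A^*=(z^+,z^-)$. Expanding $\|A\|^2$ about $A^*$ gives, on $\mathcal B$,

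$$S=\text{const}+\lambda_\sigma+E,\qquad E=2\|A-A^*\|^2-2\langle\rho^k-z,r\rangle.$$

The map $A$ is $\sqrt2$-Lipschitz. So $E$ is Lipschitz on $\mathcal B$ with constant $24\varepsilon+2\varepsilon=26\varepsilon$.

Let $\bar\xi$ be the projection of $\xi$ onto $\Omega^0_{\sigma\tau}$. It lies in $\mathcal B$, because the projection is nonexpansive and fixes $\xi_\sigma$. By (16),

$$0\ge S(\xi)-S(\bar\xi)\ge(1-26\kappa\varepsilon)\lambda_\sigma(\xi).$$

Thus $\lambda_\sigma(\xi)=0$, and both terms of (15) vanish. The first gives $\langle z,\rho^{k+1}-z\rangle=0$. The second gives $u_i=v_i=0$, and hence $r_i=\rho_i^{k+1}$, wherever $z_i\ne0$. This proves (17).

**Step 4: exact halving.** Suppose that $k-1$ and $k$ are both regular, and keep the notation of Step 3. Applying (17) at both indices gives

$$\langle z,\rho^k\rangle=\langle z,r\rangle=\|z\|^2.$$

Hence $r-\bar\rho$ is orthogonal to $z$, where $\bar\rho=\frac12(\rho^k+z)$. Using (5), compare $\alpha^{k+1}$ with a point of $C_\sigma$ whose residual is $\bar\rho$. This gives

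$$\|(r-\bar\rho)+\tfrac12z\|^2+\|u\|^2+\|v\|^2\le\|\tfrac12z\|^2.$$

By orthogonality, $r=\bar\rho$ and $u=v=0$. So iteration $k$ is a halving step.

**Step 5: counting.** Call $k$ *far* if $F_k-\Phi_{\sigma_k}>\delta$. By (13) and monotonicity of $F_k$, each pattern is used at no more than $J$ far indices. So at most $\nu J$ indices are far.

Let $k$ be neither regular nor far. Then $\Phi_{\sigma_{k+1}}<\Phi_{\sigma_k}-\delta$. Either $k+1$ is far, or $F_{k+1}<\Phi_{\sigma_k}$. In the second case $\sigma_k$ is never used again. This happens at most $\nu-1$ times, since some pattern recurs forever.

Thus at most $2\nu J+\nu-1$ indices are irregular. Each of them excludes at most two iterations from Step 4, and $k=0$ is also excluded. This proves i).

Beyond the last irregular index, $z_{\sigma_k}$ is constant and $\rho^{k+1}-z$ is orthogonal to $z$, by (17). Together with Step 4 this proves ii).

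For iii), note that at a halving step every point of $\{\alpha\in C_{\sigma_k}:r^{\sigma_k}(\alpha)=\bar\rho\}$ solves the subproblem. Hoffman's bound gives

$$\|\alpha^{k+1}-\alpha^k\|=O(\|\rho^k-\bar\rho\|)=O(2^{-k}).$$

The limit $\alpha^*$ has residual $z$ and lies in every cell used infinitely often. It therefore minimizes $F$ on those cells. If there are no ties at $\alpha^*$, it is interior to its cell. □

### 3.3. Finite termination of DCA$^k_R$

**Theorem 4.** *Convergence of* DCA$^k_R$ *for piecewise-linear fitting.*

*i) In every run, $\rho^k$ is eventually constant and equal to $z_{\sigma_k}$.*

*ii) If always $R_i\ge\|\rho^k\|$ for all $i$, then $F_{k+1}<F_k$ for at most $2\nu$ indices $k$.*

*Proof.* i) Write $\sigma=\sigma_k$. For scalars $r,\rho$ we have $r^2\le4\rho^2+\frac43(r-\rho)^2$. So on $C_\sigma$, (6) and (8) give $S_R\le\|r\|^2+\frac43\|r-\rho^k\|^2$. Taking $r=\frac47\rho^k+\frac37z_\sigma$ yields

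$$F_{k+1}\le\tfrac47F_k+\tfrac37\Phi_\sigma.$$

Hence every pattern used infinitely often has $\Phi_\sigma=F_\infty:=\lim F_k$, and eventually only such patterns occur. By (11), $\rho^k-z_{\sigma_k}\to0$. As there are finitely many vectors $z_\sigma$, for large $k$ we have $|z_{\sigma_k,i}|\le2|\rho_i^k|\le R_i$ for all $i$. Then $S_R=\Phi_{\sigma_k}$ at a minimizer of $F$ on the cell, and

$$F_\infty\le F_{k+1}\le S_R(\alpha^{k+1})\le\Phi_{\sigma_k}=F_\infty.$$

By (8), equality forces $w(\alpha^{k+1})=0$. So $\alpha^{k+1}$ minimizes $F$ on both $C_{\sigma_k}$ and $C_{\sigma_{k+1}}$. Thus $z_{\sigma_k}=\rho^{k+1}=z_{\sigma_{k+1}}$ for all large $k$.

ii) Here $|z_{\sigma_k,i}|\le\|\rho^k\|\le R_i$, so $F_{k+1}\le\Phi_{\sigma_k}$ at every iteration. If a pattern is used again and $F$ then decreases, $F$ falls below the minimum on that cell. The pattern cannot recur after this. □

Finite termination is known for other piecewise-linear regression methods, such as [19]. The majorant of [14], without its proximal term, is also exact on a cell. Theorem 4 obtains this behaviour from a DC decomposition of the least-squares objective.

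## 4. Comparison with the standard DCA

The standard DCA of [1] keeps the minorants $l_{ij}$ fixed. As in the experiments there, we take them at $\alpha^0$.

Use model (10) with $K=2$ and $M=1$. Both schemes depend only on $\ell_1-\ell_3$ and $\ell_2-\ell_3$, which we rename $\ell_1$ and $\ell_2$.

**Proposition 1.** *Let $0<\eta\le1/100$, and take the data $(-\eta,0)$, $(\eta,0)$, $(1,1)$, $(2,3)$, $(3,5)$. Start from $\ell_1(x)=x$ and $\ell_2(x)=2x-1$, and break ties by the smallest index. Then* DCA$^k$ *satisfies $F_k\le4^{1-k}F_0$ for all $k$. The standard DCA needs at least $1/(5\eta^2)$ iterations to reach $F_k\le F_0/4$.*

*Proof.* We have $F_0=2\eta^2$. On $\{F\le F_0\}$, no piece is active both at one of $\pm\eta$ and at one of $2,3$. Otherwise the convex fit would be affine in between, and its value at $1$ would exceed $1.4$.

Segments between consecutive iterates lie in this level set, because the majorants are convex. By connectedness, at all iterates $\ell_1$ alone is active at $\pm\eta$, and $\ell_2$ alone is active at $2$ and $3$. Write $\ell_1(x)=sx+t$.

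*Standard DCA.* Here the map $A=(a,b)$ is fixed. Put $\Delta_k=A(\alpha^{k+1})-A(\alpha^k)$. Since the components of $A$ are nonnegative and convex, at $(1-\zeta)\alpha^{k+1}+\zeta\alpha^k$ the function $G=2\|A\|^2$ lies at least $2\zeta(1-\zeta)\|\Delta_k\|^2$ below its chord. Optimality of $\alpha^{k+1}$ gives $2\|\Delta_k\|^2\le F_k-F_{k+1}$ as $\zeta\downarrow0$. By the Cauchy–Schwarz inequality,

$$\|A(\alpha^N)-A(\alpha^0)\|^2\le NF_0/2=N\eta^2.$$

The component $b_3=(1-s-t)^+$ is initially zero. If $F_N\le F_0/4$, then $2t^2+2\eta^2s^2\le\eta^2/2$, so $b_3\ge0.495$. Hence $N\ge1/(5\eta^2)$.

*DCA$^k$.* Near $\alpha^1$, the first majorant is a constant plus $2Q+4u_3r_3^++2u_3^2$, where $u_3=(\ell_2(1)-\ell_1(1))^+$, $r_3=s+t-1$ and

$$Q=2t^2+2\eta^2(s-\tfrac12)^2+r_3^2+(\ell_2(2)-3)^2+(\ell_2(3)-5)^2.$$

The unique minimizer of $Q$ has $\ell_2=2x-1$ and $r_3<0$, and so has $u_3>0$.

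Suppose that $u_3(\alpha^1)=0$. If $\ell_2(1)=\ell_1(1)>1$, then moving $\ell_2$ towards $2x-1$ lowers the majorant. In every other case, $4u_3r_3^++2u_3^2=O(\|\alpha-\alpha^1\|^2)$, and moving towards the minimizer of $Q$ lowers it. Both contradict optimality. So $\ell_2$ alone is active at $x=1$ after the first iteration.

The new cell contains the exact fit $(\ell_1,\ell_2)=(0,2x-1)$ in its interior. On this cell the residual determines $(\ell_1,\ell_2)$. By Theorem 1 ii) with $W=0$, each later iteration moves this pair halfway to the exact fit. The iterates stay in the interior, and $F$ is divided by four each time. □

## 5. Conclusions

In piecewise-linear fitting, rebuilding the decomposition makes the asymptotic rate independent of the data. The residual eventually either stays constant or approaches its limit with ratio exactly $1/2$. The standard scheme has no comparable bound that is uniform in the data. The ratio $1/2$ comes from the choice of $l_i$, and one more affine function in that choice removes it.

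Theorem 3 bounds the number of exceptional iterations, but not the index of the last one. Theorems 3 and 4 give optimality on a cell, which does not imply global optimality, nor local optimality when there are ties. The floor also raises the cost of crossing a kink, so DCA$^k_R$ may end in a different cell from DCA$^k$. We have not compared the two numerically.

## Appendix A.

We show that the constant $\theta$ of Theorem 1 can be attained at every iteration. Let $m=n=1$ and

$$c=\sqrt2-1,\qquad t^*=\frac1{2(1+c^2)},\qquad s_k=\theta^{k/2},\qquad\alpha^0=0,\qquad\alpha^{k+1}=\alpha^k+t^*s_k.$$

Define the finite convex functions

$$p_{11}(\alpha)=1-\alpha+\sum_{k\ge0}\big[(1+c)s_k-s_{k+1}\big](\alpha-\alpha^{k+1})^+,\qquad p_{12}(\alpha)=\sum_{k\ge0}cs_k(\alpha-\alpha^k)^+.$$

At $\alpha^k$, use the right derivative of $p_{11}$ and the left derivative of $p_{12}$. Their difference is $-s_k$.

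Assume inductively that $\rho^k=\theta^k=s_k^2$, and put $t=(\alpha-\alpha^k)/s_k$. Then

$$r=\theta^k(1-t),\qquad u\ge0,\qquad v\ge\theta^kct^+,$$

with equalities for $0\le t\le t^*$. Substituting these lower bounds in (3) gives a convex minorant of $S$ that is exact on $[0,t^*]$. On $[0,1]$ it equals

$$\theta^{2k}\big[2(1-t)^2+2c^2t^2-2(1-t)+1\big],$$

so its unique minimizer is $t^*$. The next iterate is therefore $\alpha^{k+1}$, and

$$\rho^{k+1}=\theta^k\big[1-(1+c)t^*\big]=\theta^{k+1}.$$

In particular, the conclusion of Theorem 2 i) can fail at an exact fit that is not sharp.
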